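# Fundamental Memory Limits and Design Guideline for Recurrent Time-Domain MIMO-OFDM Symbol Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— Reservoir computing (RC) detectors for MIMO-OFDM pass the received samples through a small nonlinear recurrent network before the Fourier transform. Existing theory bounds how well such networks generalize. This paper bounds how well they can detect. We consider all time-domain front ends that carry $S$ bits of state and are followed by linear processing, with arbitrary dynamics and perfect channel knowledge. There are $n$ subcarriers, the data are i.i.d. square QAM, the noise is Gaussian, and the channel and signal-to-noise ratio are fixed. On a nonzero linear channel, we prove that the largest reduction of mean squared error below that of the linear MMSE detector is of order exactly $S/n$ for one-pass front ends, when $S$ lies between a multiple of $\log n$ and $n$. With coordinatewise slicing and $S=o(n)$, even bidirectional and multi-pass front ends have no asymptotic advantage in bit error rate over the best affine detector. Memory proportional to $n$ approaches the optimum detector. With a saturating amplifier and a finite-resolution converter, we show that the limiting mean squared error of the best sample-by-sample receivers with $o(n)$ memory and delay equals the MMSE for Gaussian inputs.**

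***Index Terms*— Reservoir computing, echo state network, recurrent neural network, memory lower bound, MIMO-OFDM, symbol detection.**

## I. Introduction

Reservoir computing (RC) is attractive for wireless receivers because it can be trained from the few pilots in one subframe. In the MIMO-OFDM detector studied by Jere, Safavinejad and Liu [1], an echo state network (ESN) maps received time-domain samples to estimates of the transmitted samples. A discrete Fourier transform (DFT) and a slicer then recover the QAM symbols. The detector is inexpensive when the number of neurons $M$ is much smaller than the number of subcarriers $n$.

The analysis in [1] bounds the gap between training and test loss, and uses the bound to select $M$. It leaves open how small the test loss can be. The experiments there make this question pressing. With a skip connection and $n=1024$, the best reservoir was the smallest one tested, $M=4$, and the bit error rate (BER) was near $0.2$ on ill-conditioned channels. These are the channels on which nonlinear detection can gain most over linear detection, by exploiting the finite constellation. Could a better initialized, deeper or fully trained recurrent neural network (RNN) obtain that gain?

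We show that it cannot, for large $n$, unless its state grows in proportion to $n$. The obstacle is the position of the nonlinearity ahead of the DFT, so it persists with unlimited pilots and unlimited computation.

### A. Our Contributions

For i.i.d. square QAM, Gaussian noise, and a fixed channel and signal-to-noise ratio (SNR), we prove the following about front ends with $S$ bits of state followed by linear processing.

- On a linear channel, a one-pass front end improves on the linear MMSE (LMMSE) error by at most a constant times $S/n$. If the channel is nonzero, this order is attained for $S$ between a multiple of $\log n$ and $n$ (Theorem 1).
- With coordinatewise slicing, the BER advantage over the best affine detector vanishes as $S/n\to0$, even for bidirectional and multi-pass front ends. Memory proportional to $n$ suffices to approach the optimum detector (Theorem 2).
- With a bounded Lipschitz amplifier and a finite-valued converter, the best sample-by-sample receivers with $o(n)$ memory and delay attain, in the limit, exactly the MMSE of the same link driven by Gaussian samples (Theorem 3). Such receivers can compensate the hardware but gain nothing from the constellation.

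Sec. II reviews earlier work. Sec. III states the limits for linear channels and develops the tools. Sec. IV treats ESNs, hardware impairments and system design, and Sec. V concludes. The appendices complete the proofs.

*Notation:* Complex vectors are identified with real vectors of twice the dimension, so multiplication by $e^{\mathrm j\omega}$ is a rotation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $y_I=(y(t))_{t\in I}$. TV is total variation distance and KL is relative entropy. Logarithms are natural. The positive constants $C,c$ may change between lines and never depend on $n$ or $S$.

## II. Related Work

### A. Theory of RC-Based Symbol Detection

ESN detectors were introduced in [2] and extended to windowed and deep versions in [3], [4]. RC-Struct [5] adds a neural network after the DFT. Generalization bounds for RC appear in [1], [6]. Later work interprets linear reservoirs as filter banks [7], configures them to approximate the LMMSE filter [8], and studies the difficulty of training their poles [9]. These results concern learning or approximating a chosen target. They do not bound what an arbitrary nonlinear recurrence can achieve.

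OFDM waveforms are known to be asymptotically Gaussian on fixed windows [10]. This does not settle our question, since $O(\log n)$ bits suffice to accumulate one DFT coefficient over the entire symbol and thereby observe the constellation. Receivers that process the whole symbol can also exploit the constellation under amplifier distortion or quantization [11], [12].

### B. Inference With Limited Memory

A survey of this area is given in [13]. Barnes, Han and Özgür [14] bound the Fisher information in a short message, and Lemma 1 below is the standard inequality behind their sub-Gaussian bound. Accounting for information step by step along a stream is central to [15], [16], and the rectangle property comes from communication complexity [17]. Lemma 4 uses the division of a threshold function into large and small weights, as in [18].

In our setting the final state is not the only output. The receiver emits real numbers at every step, and these are summed at no memory cost. It can therefore compute every linear statistic exactly, and the task is to bound its gain beyond them. Lemmas 2 and 4 serve this purpose. We know of no earlier published memory converse for OFDM detection.

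## III. Memory Limits of Time-Domain Receivers

### A. Signal Model and Receiver Definition

Consider $N_t$ transmit and $N_r$ receive antennas, and put $p=2N_t$, $d=2N_r$ and $\omega_k=2\pi k/n$. The data $s=(s_1,\dots,s_n)$ produce the periodic waveform $x(t)=n^{-1/2}\sum_k e^{\mathrm j\omega_kt}s_k$. The samples following the cyclic prefix are

$$y(t)=\sum_{l=0}^{L}H^{(l)}x(t-l)+z(t),\qquad t=1,\dots,n, \tag{1}$$

where $H^{(l)}\in\mathbb C^{N_r\times N_t}$. Their unitary DFT is $Y_k=H_ks_k+Z_k$.

A *one-way receiver with memory $S$* has states in a set of at most $2^S$ elements, where $S\ge1$. Starting from a fixed $m_0$, it computes

$$m_t=\Phi_t(m_{t-1},y(t)), \tag{2}$$

$$\hat s_k=\sum_{t=1}^n\Psi_{k,t}(m_{t-1},y(t),m_t)\in\mathbb R^p. \tag{3}$$

The maps $\Phi_t$ and $\Psi_{k,t}$ are arbitrary measurable functions. Eq. (3) allows nonlinear readouts, skip connections, the DFT and any linear equalizer. The storage used by the sum in (3) is not counted in $S$. Any unidirectional ESN, LSTM or state-space network whose state consists of $M$ numbers of $b$ bits each fits this form with $S=Mb$.

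A *two-way receiver with memory $S$* replaces (2) by constraints $y(t)\in E_t(m_{t-1},m_t)$. The measurable sets $E_t(\cdot,\cdot)$ must admit exactly one solution $(m_1,\dots,m_n)$ for every input. This includes one-way receivers. It also includes digital bidirectional, convolutional and multi-pass networks: let $m_t$ list all the bits that cross between positions $t$ and $t+1$, in either direction.

### B. Problem Formulation

The mean squared error (MSE) is $D=n^{-1}\sum_k\mathbb E|\hat s_k-s_k|^2$. For detection, each real coordinate of $\hat s_k$ is sliced to the nearest amplitude level. The levels have a fixed binary labeling, and $P_b$ is the expected fraction of wrong bits.

Let $D_{\rm lin}$ and $P_{\rm lin}$ be the infima of $D$ and $P_b$ when each $\hat s_k$ is an affine function of $Y_k$. The two criteria are optimized separately, with the channel known. Let $D_{\rm opt}$ and $P_{\rm opt}$ be the infima over all functions of $Y_k$. We ask how much memory is needed to move from the first pair of values toward the second.

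### C. Main Results

*Assumption 1:* The size $n\ge2$ is a power of two. The coordinates of $s$ are i.i.d. uniform on a symmetric unit-variance PAM alphabet $\mathcal A$. The $z(t)$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $s$, also during the prefix.

*Assumption 2:* The prefix length is between $L$ and $n$, and $\sum_l\|H^{(l)}\|\le\Lambda$ for some $\Lambda\ge1$. The SNR is absorbed into the taps.

*Assumption 3:* The maps and sets defining the receiver may depend on:

- the channel;
- a *seed* independent of the current symbol's data and noise;
- a word $v$ of at most $S$ bits computed from the received prefix and the seed.

The seed represents pilots, earlier symbols, and random or trained weights. We condition on it in all converse proofs. The word $v$ represents the state left by the prefix, which the detector of [1] retains.

**Theorem 1:** *Under Assumptions 1–3, every one-way receiver with memory $S$ satisfies*

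$$D\ge D_{\rm lin}-C\,\frac Sn, \tag{4}$$

*where $C$ depends only on $N_t,N_r,\mathcal A,\Lambda$. Conversely, fix taps that are not all zero. There are $c,C_0>0$ such that, whenever $C_0\log n\le S\le n$, some one-way receiver with memory $S$ has $D\le D_{\rm lin}-cS/n$.*

**Theorem 2:** *Under Assumptions 1–3, every two-way receiver with memory $S$ satisfies*

$$P_b\ge P_{\rm lin}-C\left(\frac Sn\right)^{1/11},\qquad D\ge D_{\rm lin}-C\left(\frac Sn\right)^{1/3}, \tag{5}$$

*where $C$ depends only on $N_t,N_r,\mathcal A,\Lambda$. Conversely, for every $\epsilon>0$ there is $K$, independent of $n$, such that each of $P_b\le P_{\rm opt}+\epsilon$ and $D\le D_{\rm opt}+\epsilon$ is attained by a one-way receiver with memory $Kn$.*

Neither theorem assumes stability, fading memory, continuity or bounded weights.

### D. Proof Strategy

The converse proofs have three steps.

1) We replace the LMMSE error by a function of the noise that has no constant or linear part for *any* value of the data. This lets us condition on the data, after which the samples are independent.
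2) We show that $S$ bits of state capture only $O(S)$ of the energy of these functions, summed over all subcarriers.
3) For the BER, we reduce the receiver on a typical subcarrier to a sum of functions of many weak observations. We then show that slicing such a sum is almost a randomized affine rule.

For a power of two $B\le n$, split time into consecutive blocks $I_1,\dots,I_B$ of length $n/B$. Call $\mu=(v,m_{n/B},m_{2n/B},\dots,m_n)$ the *transcript*. It has at most $(B+1)S$ bits.

Since the state sequence is unique, a given transcript occurs exactly when $v$ has the given value and each $y_{I_i}$ admits a path between the prescribed end states. That path is then determined by $y_{I_i}$, $v$ and the two end states. This is the *rectangle property*. It implies that the blocks $z_{I_i}$ are independent given $(s,\mu)$. Taking $B=n$, the terms of (3) are independent given a finitely valued variable. Hence each term is square integrable if $D<\infty$.

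**Lemma 1** (cf. [14]): *Suppose $\mathbb Ee^{\langle a,X\rangle}\le e^{\lambda^2|a|^2/2}$ for all vectors $a$, and $m$ takes at most $2^S$ values. Then $\mathbb E|\mathbb E[X\mid m]|^2\le2\lambda^2S$.*

*Proof:* Put $x_u=\mathbb E[X\mid m=u]$. Jensen's inequality gives $\Pr(m=u)e^{\langle a,x_u\rangle}\le e^{\lambda^2|a|^2/2}$. Taking $a=x_u/\lambda^2$ yields $|x_u|^2\le-2\lambda^2\log\Pr(m=u)$. Now average over $u$. □

The hypothesis holds for a centered $\lambda$-Lipschitz function of a standard Gaussian vector. It also holds for a vector formed from independent centered blocks of norm at most $\lambda$ [19].

**Lemma 2:** *Let $s$ be uniform on $\mathcal A^p$ and $Y=Hs+Z$, with $\|H\|\le\Lambda$ and $Z\sim\mathcal N(0,I_d)$ independent of $s$. Let $e=s-AY$ be the LMMSE error. Then*

$$e=\zeta(s,Y)+r(s,Z),\qquad|\zeta|\le C,\qquad\mathbb E[\zeta\mid Y]=0.$$

*For each fixed $s$, the first and second derivatives of $r(s,\cdot)$ are bounded by $C$, and $\mathbb E_Z\,r(s,Z)=0$. If $Z=\sqrt\tau Z'+\sqrt{1-\tau}Z''$ with $Z',Z''$ independent standard Gaussian, then for each fixed $s$,*

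$$\mathbb E\big|\mathbb E[r(s,Z)\mid Z']\big|^2\le C\tau^2. \tag{6}$$

*Proof:* Let $\psi_0$ be a smooth, even, compactly supported function on $\mathbb R^d$ with integral one, and let $\psi_i=-\partial_i\psi_0$ for $1\le i\le d$. With $p_0(y)=1$ and $p_i(y)=y_i$, we have $\int\psi_ip_{i'}=\mathbf 1\{i=i'\}$. Let $\varphi$ be the standard Gaussian density and define

$$c_i(s)=\mathbb E[e\,p_i(Y)\mid s],\qquad\zeta(s,y)=\frac{\sum_{i=0}^dc_i(s)\psi_i(y)}{\varphi(y-Hs)}.$$

The orthogonality principle gives $\sum_sc_i(s)=0$. The posterior of $s$ is proportional to $\varphi(y-Hs)$, so $\mathbb E[\zeta\mid Y]=0$. Also $\mathbb E[\zeta p_i(Y)\mid s]=c_i(s)$. Thus, for each $s$, the function $r=e-\zeta$ is orthogonal to all affine functions of $Z$.

The function $\zeta$ is supported in a fixed ball, and it and its first two derivatives are bounded uniformly over $\|H\|\le\Lambda$. The error $e$ is affine in $Z$ with bounded coefficients. This gives the derivative bounds and $\mathbb E_Z|r|^2\le C$.

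Conditioning on $Z'$ multiplies the norm of the Hermite component of degree $q$ by $\tau^{q/2}$. Only degrees $q\ge2$ occur in $r$, which proves (6). □

Apply Lemma 2 on each subcarrier to obtain $e_k=s_k-A_kY_k=\zeta_k+r_k$, and put $g_k=\hat s_k-A_kY_k$. Since $A_kY_k$ is linear in the samples, $g_k$ also has the form (3).

**Lemma 3:** *Suppose $D<\infty$, and let $\bar r_k$ be random vectors with $\mathbb E\langle r_k,g_k\rangle=\mathbb E\langle\bar r_k,g_k\rangle$ for all $k$. Then*

$$n(D_{\rm lin}-D)\le CS+2\sum_k\mathbb E|\bar r_k|^2.$$

*Proof:* Put $\bar\zeta_k=\mathbb E[\zeta_k\mid y,v]$, where $y=(y(1),\dots,y(n))$. Given $y$, the $\zeta_k$ are independent, centered and bounded. Lemma 1 gives $\sum_k\mathbb E|\bar\zeta_k|^2\le CS$. Since $g_k$ is a function of $(y,v)$,

$$n(D_{\rm lin}-D)=\sum_k\mathbb E\big[2\langle\bar\zeta_k+\bar r_k,g_k\rangle-|g_k|^2\big]\le\sum_k\mathbb E|\bar\zeta_k+\bar r_k|^2.\qquad\square$$

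**Lemma 4:** *Let $s,H,Y$ be as in Lemma 2. For $B\ge2$, let $G_i=B^{-1/2}Hs+N_i$, $1\le i\le B$, with independent standard Gaussian noises $N_i$. Let $u_i$ be arbitrary measurable real functions. For any coordinate of $s$, the BER obtained by slicing $T=\sum_iu_i(G_i)$ is at least the infimum of the BERs obtained by slicing $a^TY+b$, minus $CB^{-1/4}\sqrt{\log B}$.*

*Proof:* We may assume that $B$ is large. Put $\theta=Hs$. We modify the experiment in four steps, each of which changes the BER by at most the stated order.

*Step 1: Reduction to signs.* Write $G_i=\varepsilon_i\xi_i$, where $\varepsilon_i=\pm1$ and the first coordinate of $\xi_i$ is positive. Given $s$, the density of $\xi_i$ relative to its law at $\theta=0$ is

$$e^{-|\theta|^2/(2B)}\cosh(\theta^T\xi_i/\sqrt B).$$

Its second moment is $\cosh(|\theta|^2/B)$. The $\chi^2$-divergence of the whole vector $\xi$ is therefore $\cosh(|\theta|^2/B)^B-1\le C/B$. At cost $CB^{-1/2}$, we draw $\xi$ from its law at $\theta=0$, independently of $s$. Given $(s,\xi)$, the signs remain independent with means $\nu_i=\tanh(\theta^T\xi_i/\sqrt B)$.

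By Gaussian tail bounds and Chebyshev's inequality, outside an event of probability $CB^{-1/2}$,

$$\max_i|\xi_i|^2\le C\log B,\qquad\Big\|\frac1B\sum_i\xi_i\xi_i^T\Big\|\le1+B^{-1/4}. \tag{7}$$

Fix such a $\xi$. Every function of a sign is affine, so $T=\beta_0+\sum_i\beta_i\varepsilon_i$.

*Step 2: Large weights.* Order the indices so that $|\beta_1|\ge\dots\ge|\beta_B|$, and put $J=\lceil\sqrt B\rceil$. Write $T=T_1+T_2$, where $T_2=\sum_{i>J}\beta_i\varepsilon_i$. Replace the first $J$ signs by fair signs. By Pinsker's inequality, this costs at most $(\sum_{i\le J}\nu_i^2)^{1/2}\le CB^{-1/4}\sqrt{\log B}$. Now $T_1$ is independent of $(s,T_2)$. If $\varsigma^2=\sum_{i>J}\beta_i^2$ is zero, then $T$ is a randomized constant rule and we are done.

*Step 3: Small weights.* By the mean central limit theorem [21], a sum of independent centered variables $X_i$ is within Wasserstein-1 distance $\sum\mathbb E|X_i|^3/\sum\mathbb EX_i^2$ of the centered Gaussian with the same variance. Given $s$, we can thus couple $T_2$, independently of $T_1$, with a Gaussian $\Gamma$ of the same mean and variance so that $\mathbb E|T_2-\Gamma|\le2|\beta_J|$.

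By the Erdős–Littlewood–Offord inequality [20], $T_1$ lies in any interval of length $\lambda$ with probability at most $C(1+\lambda/|\beta_J|)/\sqrt J$. The slicer has finitely many thresholds. Replacing $T_2$ by $\Gamma$ therefore changes its output with probability at most $C/\sqrt J$.

*Step 4: The affine rule.* Put $a=B^{-1/2}\sum_{i>J}\beta_i\xi_i$ and $\varsigma_*^2=\varsigma^2(1+B^{-1/4})$. By (7), Cauchy–Schwarz and $|\tanh x-x|\le|x|^3$,

$$|a|\le\varsigma_*,\qquad|\mathbb E\Gamma-a^T\theta|\le\frac{C\varsigma\log^{3/2}B}{B},\qquad\Big|\frac{\operatorname{Var}\Gamma}{\varsigma^2}-1\Big|\le\frac{C\log B}B.$$

So $\Gamma$ is within $CB^{-1/4}$ in TV of $\mathcal N(a^T\theta,\varsigma_*^2)$. This is the conditional law of $a^TY+V$, where $V\sim\mathcal N(0,\varsigma_*^2-|a|^2)$ is independent noise. The statistic has become $a^TY+b$ with $b=T_1+V$, and $(a,b)$ is independent of $(s,Y)$. Its BER is an average of BERs of affine rules. □

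Theorems 1 and 2 are deduced in Appendices A and B.

### E. Comparison With Optimum Detection

The loss identified by Theorem 2 can be an error floor. Take two QPSK streams and one receive antenna, with

$$Y_k=\alpha(s_{k,1}+2s_{k,2})+Z_k,\qquad\alpha>0.$$

On each real axis, the levels $-3\alpha,-\alpha,\alpha,3\alpha$ carry alternating bits of the first stream. With the other axis fixed, the probability that an affine rule decides $+1$ is monotone along these levels. The rule therefore errs on that stream with probability at least $1/4$, and $P_{\rm lin}\ge1/8$.

Consequently, at every fixed SNR, all two-way receivers with $S=o(n)$ have $\liminf P_b\ge1/8$. In contrast, $P_{\rm opt}\to0$ as $\alpha\to\infty$. With single-carrier transmission over the same channel, a memoryless nonlinear receiver would be optimal.

## IV. Symbol Detection With Recurrent Networks

### A. ESNs With Real-Valued States

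Theorems 1 and 2 apply directly to digital ESNs. The MSE bound also extends to exact arithmetic. Consider

$$h(t)=\sigma\big(W_{\rm res}h(t-1)+W_{\rm in}y(t)\big)\in\mathbb R^M,\qquad\hat x(t)=W_{\rm out}\begin{bmatrix}h(t)\\y(t)\end{bmatrix},$$

where $\hat s$ is the DFT of $\hat x$. The weights may depend on the channel and the seed, and $h(0)$ may also depend on the prefix.

**Corollary 1:** *Let Assumptions 1 and 2 hold, and let $\sigma$ be $\rho$-Lipschitz with $\sigma(0)=0$. Suppose that, given the seed, $\rho\|W_{\rm res}\|\le1$ and each of $\rho\|W_{\rm in}\|$, $\|W_{\rm out}\|$ and $\mathbb E|h(0)|^4$ is at most $n^a$. Then*

$$D\ge D_{\rm lin}-C\,\frac{M\log n}n,$$

*where $C$ depends only on $a,N_t,N_r,\mathcal A,\Lambda$.*

The proof is in Appendix C. The corollary covers fully trained RNNs as well as ESNs, including those at the stability boundary $\rho\|W_{\rm res}\|=1$.

### B. Amplifier and Converter Nonlinearities

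Hardware distortion is one of the motivations for RC in [1]. To include it, replace (1) by

$$y(t)=Q\Big(\sum_{l=0}^LH^{(l)}f(x(t-l))+z(t)\Big). \tag{8}$$

*Assumption 4:* The taps, $f$ and $Q$ do not depend on $n$. The amplifier $f:\mathbb R^p\to\mathbb R^p$ is bounded and Lipschitz. The converter $Q$ takes finitely many values, each on a set of positive Lebesgue measure.

The *Gaussian link* is (8) for all $t\in\mathbb Z$, with $x(t)$ i.i.d. $\mathcal N(0,I_p)$. Let $D_G$ be its MMSE for estimating $x(0)$ from the entire output. This quantity does not depend on the constellation.

A receiver is *sample-by-sample with delay $\Delta\ge0$* if $\hat s$ is the DFT of a sequence $\hat x$ in which $\hat x(t)$ is a function of $(m_{u-1},y(u),m_u)$, with $u=\min(t+\Delta,n)$. A digital implementation of the detector in [1] has this form.

**Theorem 3:** *Consider (8) under Assumptions 1–4. Every sequence of two-way sample-by-sample receivers with $S=o(n)$ and $\Delta=o(n)$ satisfies $\liminf_{n\to\infty}D\ge D_G$. Conversely, for every $\epsilon>0$, one-way sample-by-sample receivers with $S$ and $\Delta$ independent of $n$ achieve $\limsup_{n\to\infty}D\le D_G+\epsilon$.*

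The proof is in Appendix D.

### C. System Design Guidance

The results suggest three rules for wideband systems.

1) On a linear link, size the reservoir to reproduce the best linear detector. This justifies, for the MSE, the LMMSE target adopted in [8]. Reported gains over detectors with *estimated* channels are compatible with our bounds, whose benchmarks know the channel.
2) On an impaired link, use $D_G$ as the target. It can be evaluated with Gaussian inputs and approached with a window whose length does not grow with $n$.
3) To exploit the constellation, give the nonlinear stage access to order $n$ bits. A natural way is to place a joint nonlinear stage after the DFT, which reuses the DFT buffer.

These are scaling laws. The constants in our converse proofs grow exponentially with the SNR, so they do not certify numerical performance at $n=1024$. We also do not claim that the exponents in (5) are optimal.

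## V. Conclusion

For uncoded QAM at fixed SNR on a linear channel, a time-domain front end followed by linear processing and coordinatewise slicing needs memory proportional to the number of subcarriers to beat affine detection by a fixed margin. For one-pass receivers and the MSE, the best gain has order $S/n$ in the range of Theorem 1. Under the impairments considered, sample-by-sample receivers with sublinear memory and delay are limited exactly by the Gaussian-input MMSE. The sharp rate for the BER and the dependence on the SNR remain open.

## Appendix A: Proof of Theorem 1

*Converse.* Assume $D<\infty$ and condition on $(s,v)$. The $z(t)$ are still i.i.d. Gaussian, and $y(t)$ is a fixed translate of $z(t)$. Define

$$F_{k,t}=\mathbb E[r_k\mid z_{\le t}]-\mathbb E[r_k\mid z_{<t}],\qquad\bar F_{k,t}=\mathbb E[F_{k,t}\mid m_{t-1},z(t)].$$

Then $r_k=\sum_tF_{k,t}$. Put $\bar r_k=\sum_t\bar F_{k,t}$. Since $m_{t-1}$ is a function of $z_{<t}$, and $z(t)$ is independent of $z_{<t}$,

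$$\mathbb E[\bar F_{k,t}\mid z_{<t}]=\mathbb E[\bar F_{k,t}\mid m_{t-1}]=\mathbb E[F_{k,t}\mid m_{t-1}]=0.$$

Thus the $\bar F_{k,t}$ are also martingale differences.

Each term of $g_k$ is a function of $(m_{u-1},z(u))$ for some $u$. If $u<t$, it is orthogonal to both $F_{k,t}$ and $\bar F_{k,t}$. If $u\ge t$, then by (2) it is a function of $(m_{t-1},z_{\ge t})$, and $\mathbb E[F_{k,t}\mid m_{t-1},z_{\ge t}]=\bar F_{k,t}$. Hence $\mathbb E\langle r_k,g_k\rangle=\mathbb E\langle\bar r_k,g_k\rangle$.

To bound $\bar r_k$, fix $t$ and write

$$Z_k=X_k+n^{-1/2}e^{-\mathrm j\omega_kt}z(t)+X_k',$$

where $X_k$ and $X_k'$ collect the earlier and the later noise samples. With $z'$ an independent copy of $z(t)$,

$$F_{k,t}=\mathbb E_{z',X_k'}\Big[r_k\big(X_k+n^{-1/2}e^{-\mathrm j\omega_kt}z(t)+X_k'\big)-r_k\big(X_k+n^{-1/2}e^{-\mathrm j\omega_kt}z'+X_k'\big)\Big].$$

The second derivatives of $r_k$ are bounded. For fixed $z(t)$, this expression is therefore Lipschitz in $X_k$ with constant $\lambda=Cn^{-1/2}(1+|z(t)|)$.

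By Parseval's identity, the map $z_{<t}\mapsto(X_k)_k$ is an isometry. The *entire vector* $(F_{k,t})_k$ is thus a $\lambda$-Lipschitz function of $z_{<t}$. Its mean over $z_{<t}$ is $(\mathbb E[r_k\mid z(t)])_k$. Lemma 1, together with (6) for $\tau=1/n$, gives

$$\sum_k\mathbb E|\bar F_{k,t}|^2\le n\cdot\frac C{n^2}+2S\,\mathbb E\lambda^2\le\frac{CS}n.$$

Summing the orthogonal increments yields $\sum_k\mathbb E|\bar r_k|^2\le CS$. Average over $(s,v)$ and apply Lemma 3 to obtain (4).

*Achievability.* Choose an antenna $a$ and a frequency $\omega_*$ at which row $a$ of the frequency response is nonzero. Put $u(t)=e^{-\mathrm j\omega_*t}y_a(t)\in\mathbb C$. For a power of two $q\le n$, split time into $q$ windows $J_i$ of length $w=n/q$.

We use subtractive dither [22]. If $\delta$ is uniform on the centered unit square and $[\cdot]$ rounds both coordinates, then $[u+\delta]-\delta-u$ is uniform on that square and independent of $u$. Independent dithers $\delta_t,\delta_i'$ form the seed. The receiver accumulates the rounded samples within window $i$ and then stores

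$$R_i=\Big[w^{-1/2}\sum_{t\in J_i}\big([u(t)+\delta_t]-\delta_t\big)+\delta_i'\Big].$$

Thus $R_i-\delta_i'$ equals $w^{-1/2}\sum_{t\in J_i}u(t)$ plus a rounding error. These errors are centered, uniformly sub-Gaussian, mutually independent, and independent of $(s,z)$.

By Markov's inequality, outside an event of probability $\epsilon$ we have

$$\sum_t|[u(t)+\delta_t]|\le Cn/\epsilon,\qquad\sum_i|R_i|\le Cq/\epsilon.$$

The number of integer lists obeying the second bound is exponential in $q$. So $C_\epsilon(q+\log n)$ bits hold the list and the accumulator. On overflow, the receiver enters an absorbing state.

Put $c_{ki}=(nw)^{-1/2}\sum_{t\in J_i}e^{-\mathrm j(\omega_k-\omega_*)t}$ and $\gamma_k=\sum_i|c_{ki}|^2\le1$. In the absence of overflow, the final state determines

$$U_k=\operatorname{Re}\sum_ic_{ki}(R_i-\delta_i')=\gamma_kV_k+W_k.$$

Here $V_k=\operatorname{Re}Y_{k,a}$, and $W_k$ is centered and independent of $(s_k,Y_k)$. Also $\mathbb EU_k^6\le C$, since $U_k$ is a linear form of bounded norm in independent sub-Gaussian variables.

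Let $h_k\in\mathbb R^p$ be the row of $H_k$ that produces $V_k$. Let $\kappa$ be the fourth cumulant of the PAM alphabet, which is negative. Since $\mathbb Ee_k=0$, $\mathbb E[e_kV_k]=0$ and $\mathbb EW_k=0$,

$$\mathbb E[e_kU_k^3]=\gamma_k^3\,\mathbb E[e_kV_k^3]=\gamma_k^3\,\kappa\,(I+H_k^TH_k)^{-1}h_k^{\circ3}, \tag{9}$$

where $h_k^{\circ3}$ is the entrywise cube. The last equality uses multilinearity of cumulants and $e_k=(I+H_k^TH_k)^{-1}s_k-A_kZ_k$.

For a small constant $c_1\le1$, consider those $k$ with $\omega_k$ within $c_1/w$ of $\omega_*$ modulo $2\pi$. There are at least $cq$ of them once $q\ge C$. For these $k$ we have $\gamma_k\ge\cos^2(1/2)$ and $|h_k|\ge c$, so (9) has norm at least $c$. Let $b_k$ be the unit vector in its direction and output

$$\hat s_k=A_kY_k+\eta\,b_kU_k^3\,\mathbf 1\{\text{no overflow}\}.$$

On the other subcarriers, output $A_kY_k$. These outputs have the form (3).

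Each selected subcarrier gains at least $2\eta(c-C\sqrt\epsilon)-C\eta^2$ in MSE. This is a positive constant for suitable fixed $\epsilon$ and $\eta$. For $C_0\log n\le S\le n$ with $C_0$ large, we can take $q\ge\max(cS,C)$, which proves the claim. □

## Appendix B: Proof of Theorem 2

We may assume that $n/S$ is large, since otherwise (5) is trivial.

*MSE bound.* Assume $D<\infty$. Given $(s,\mu)$, the noise blocks are independent and $g_k$ is a sum of functions of single blocks. Lemma 3 therefore applies to the Hájek projection [23]

$$\bar r_k=\mathbb E[r_k\mid s,\mu]+\sum_{i=1}^B\big(\mathbb E[r_k\mid s,\mu,z_{I_i}]-\mathbb E[r_k\mid s,\mu]\big).$$

Its terms are orthogonal, so $\mathbb E|\bar r_k|^2\le\sum_i\mathbb E|\mathbb E[r_k\mid s,\mu,z_{I_i}]|^2$. For fixed $(s,z_{I_i})$, the vector $(r_k)_k$ is $C$-Lipschitz in the remaining noise. Lemma 1 and (6) give

$$\sum_k\mathbb E|\bar r_k|^2\le CB\big(n/B^2+BS\big).$$

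Choose $B$ within a factor of two of $(n/S)^{1/3}$.

*BER bound.* For $1\le i\le B$, put

$$N_{k,i}=\sqrt{B/n}\sum_{t\in I_i}e^{-\mathrm j\omega_kt}z(t),\qquad G_{k,i}=B^{-1/2}H_ks_k+N_{k,i}.$$

Let $s_{-k}$ denote the data on the other subcarriers. The block $y_{I_i}$ is a function of $s_{-k}$, of $G_{k,i}$, and of the component $z^\perp_{k,i}$ of $z_{I_i}$ orthogonal to tone $k$.

Given the seed, the received prefix is a constant plus $\Theta s$ plus standard Gaussian noise, where $\|\Theta\|\le\Lambda$. We may generate it from auxiliary observations $G_{k,0}=\Lambda s_k+N_{k,0}$ with fresh standard Gaussian noise. To do so, apply $\Theta/\Lambda$ to these observations and add independent Gaussian noise of covariance $I-\Theta\Theta^T/\Lambda^2$. Write $G_k=(G_{k,0},\dots,G_{k,B})$. Then $\mu$ is independent of $s_k$ given $(G_k,s_{-k})$.

*Step 1: The transcript says little about a typical tone.* Distinct tones congruent modulo $B$ are orthogonal on each block. Given $s$, the vectors $G_k$ in one residue class are therefore independent. Their conditional mutual informations with $\mu$ sum to at most the entropy of $\mu$. Summing over the $B$ classes gives

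$$\frac1n\sum_kI(G_k;\mu\mid s)\le\frac{2B^2S}n. \tag{10}$$

*Step 2: Decoupling.* Fix $k$ and $s_{-k}$. Let $\gamma_a$ and $P_a$ be the laws of $G_k$ and $\mu$ given $s_k=a$. Let $\kappa_g$ be the law of $\mu$ given $G_k=g$, and put $\delta_a=\int\mathrm{TV}(\kappa_g,P_a)\,\gamma_a(dg)$.

The $\gamma_a$ are Gaussian with identity covariance and means of norm at most $C$. Hence $\min(\gamma_a,\gamma_{a'})$ has mass at least $c$. Integrating the triangle inequality against this measure gives

$$c\,\mathrm{TV}(P_a,P_{a'})\le\delta_a+\delta_{a'}.$$

Now average over $a$, $a'$ and $s_{-k}$. The joint law of $(s_k,G_k)$ and $(s_{-k},\mu)$ is within $C\,\mathbb E\delta_{s_k}$ in TV of the product of their two laws. By Pinsker's inequality, this distance is at most $C\sqrt{I(G_k;\mu\mid s)}$.

*Step 3: Reduction to Lemma 4.* Given $(s,G_k,v)$, the residuals $z^\perp_{k,i}$ are independent Gaussians. By the rectangle property, they remain independent when we also condition on $\mu$. The conditional law of $y_{I_i}$ then depends only on $(G_{k,i},s_{-k},\mu)$. A coordinate of $\hat s_k$ can thus be represented as

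$$\sum_{i=1}^Bu_i(G_{k,i},s_{-k},\mu,\chi_i),$$

with independent uniform variables $\chi_i$. We define $u_i$ arbitrarily where the conditioning has probability zero.

Replace the joint law in Step 2 by the product law, condition on $(s_{-k},\mu,\chi)$, and apply Lemma 4. Averaging over coordinates and subcarriers, and using (10), we obtain

$$P_b\ge P_{\rm lin}-CB\sqrt{S/n}-CB^{-1/4}\sqrt{\log B}.$$

Take $B$ within a factor of two of $(n/S)^{2/5}$. The loss is at most $C(S/n)^{1/10}\sqrt{\log(n/S)}\le C(S/n)^{1/11}$.

*Achievability.* The samples have uniformly bounded fourth moments. For any $\eta>0$, a fixed finite quantizer therefore represents each sample with MSE at most $\eta^2$. Store all $n$ quantized samples and let $\tilde Y$ be their DFT. Then $n^{-1}\sum_k\mathbb E|\tilde Y_k-Y_k|^2\le\eta^2$.

At the last step, apply the Bayes rule for the chosen criterion to $\tilde Y_k$. The posterior probabilities of $s_k$ are $C$-Lipschitz in $Y_k$, and the losses of these rules are bounded. The excess risk is thus at most $C\eta$. □

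## Appendix C: Proof of Corollary 1

We may assume $M\le n$ and $D<D_{\rm lin}\le p$. Since $|h(t)|\le|h(t-1)|+n^a|y(t)|$, we have $\mathbb E|h(t)|^4\le n^C$ for $t\le n$.

Define $\tilde h$ by the same recursion, except that initially and after each step the state is projected onto the ball of radius $R$ and rounded to a grid of mesh $1/R$. The update and the projection are both nonexpansive, so

$$|\tilde h(t)-h(t)|\le\sum_{u=0}^t\Big(\frac{\sqrt M}R+(|h(u)|-R)_+\Big).$$

Moreover, $\mathbb E(|h(u)|-R)_+^2\le n^C/R^2$. If $R$ is a sufficiently large power of $n$, the two networks' outputs differ by at most $1/n$ in root mean square. The rounded network then has MSE at most $D+C/n$. It is a one-way receiver with $v=\tilde h(0)$ and $S\le CM\log n$, so (4) applies. □

## Appendix D: Proof of Theorem 3

We may take $L\ge1$ in (8) by adding a zero tap. By Assumption 4, the probability of each value of $y(t)$ given $x(t-L),\dots,x(t)$ is continuous in these samples and bounded below by some $c_*>0$.

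*Achievability.* By martingale convergence, for some $w$ the Gaussian-link estimator $\mathbb E[x(0)\mid y(-w),\dots,y(w)]$ has MSE at most $D_G+\epsilon$. Store the last $2w+1$ samples and apply this finite table with delay $w$. Output zero at the $2w$ edge positions.

Any fixed-length window of the OFDM waveform has identity covariance and is a sum of $n$ independent vectors of size $O(n^{-1/2})$. It converges in law to a standard Gaussian vector, uniformly in its position, with bounded fourth moments. The MSE therefore converges to its value on the Gaussian link.

*Converse.* Fix $\eta\in(0,1)$ and a power of two $B\ge2$. Let $I$ be one of the blocks, of length $\ell=n/B$, and let $I^+$ be $I$ together with its $L$ preceding positions modulo $n$. Put $x'=x+\eta\xi$, with $\xi$ independent standard Gaussian noise. Let $P$ be the law of $(x'_{I^+},y_I)$, and let $P_G$ be the law of $(x_{I^+},y_I)$ on the Gaussian link.

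*Step 1: A block is nearly Gaussian.* For $\gamma\le\eta^{-2}$, the observation $o=\sqrt\gamma x+\xi$ is a linear link with $H_k=\sqrt\gamma I_p$. Let $e(t)$ be its time-domain LMMSE error, and apply Lemma 2 to the DFT $e_k$. The gap between the linear and the optimal total MSE of $x_{I^+}$ given $o_{I^+}$ is

$$\sum_{t\in I^+}\mathbb E\big|\mathbb E[e(t)\mid o_{I^+}]\big|^2\le\sum_k\mathbb E\big|\mathbb E[r_k\mid o_{I^+}]\big|^2\le\sum_k\mathbb E\big|\mathbb E[r_k\mid s,\xi_{I^+}]\big|^2\le\frac{C_\eta\ell}B.$$

The first inequality uses Parseval's identity and $\mathbb E[\zeta_k\mid o]=0$. The second is Jensen's inequality, and the third is (6).

The I-MMSE identity [24] states that the derivative of $I(X;\sqrt\gamma X+\xi)$ in $\gamma$ is half the MMSE. Half the integral of the above gap over $[0,\eta^{-2}]$ is therefore the divergence of $x'_{I^+}$ from the centered Gaussian law with the same covariance. Passing to the standard Gaussian law adds at most $C\eta^2\ell$.

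Next, $f$ is Lipschitz. By data processing, the laws of $y_I$ under inputs $x$ and $x'$ have expected divergence at most $C\eta^2\ell$. Convexity and the chain rule now give

$$\mathrm{KL}(P\|P_G)\le\ell\,(C_\eta/B+C\eta^2). \tag{11}$$

*Step 2: Reduction to short segments.* Fix a multiple $b$ of $L$. Inside $I^+$, place $q=\lfloor\ell/(b+L)\rfloor$ segments $J_i\subset I$ of length $b$, with gaps of length $L$ before, between and after them. Let $\mathcal F$ consist of $y_I$ and the values of $x'$ on $I^+$ outside the segments. Let $\mathcal F_i$ consist of $x'$ on the two gaps adjacent to $J_i$, and of $y$ on $J_i$ and the following gap.

Under $P_G$, the segments are independent given $\mathcal F$, and the conditional law $\pi_i$ of segment $i$ depends only on $\mathcal F_i$. Also under $P_G$, the $\mathcal F_i$ with odd $i$ are independent, as are those with even $i$.

Let $\mu_I$ consist of $v$ and the two end states of $I$. Let $\pi_i'$ be the true law of $x'_{J_i}$ given $(\mathcal F,\mu_I)$. Divergence from a product measure is superadditive, and $\mu_I$ has at most $3S$ bits. Hence

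$$\sum_i\mathbb E\,\mathrm{KL}(\pi_i'\|\pi_i)\le\mathrm{KL}(P\|P_G)+3S,\qquad\sum_i\mathrm{KL}(P^{\mathcal F_i}\|P_G^{\mathcal F_i})\le2\,\mathrm{KL}(P\|P_G). \tag{12}$$

Define $V_K(\pi)=\inf_u\int\min(|x-u|^2,K)\,\pi(dx)$. This functional takes values in $[0,K]$ and is $K$-Lipschitz in TV. By the rectangle property, $\hat x_{J_i}$ is a function of $(\mathcal F,\mu_I)$ for all but $\Delta+1=o(n)$ segments. For these segments, $\mathbb E|x'_{J_i}-\hat x_{J_i}|^2\ge\mathbb EV_K(\pi_i')$. By (11), (12) and Pinsker's inequality,

$$\frac1q\sum_i\mathbb E|x'_{J_i}-\hat x_{J_i}|^2\ge\mathbb E_GV_K(\pi_1)-CK\sqrt{(b+L)\Big(\frac{C_\eta}B+\eta^2+\frac S\ell\Big)}-o(1).$$

Sum over the blocks, and note that $n^{-1}\mathbb E|x'-\hat x|^2\le(\sqrt D+\eta\sqrt p)^2$. Let $n\to\infty$, $B\to\infty$, $\eta\to0$ and $K\to\infty$, in this order. For $\pi$ with finite variance, the near-minimizers in $V_K(\pi)$ stay bounded as $K\to\infty$, so Fatou's lemma gives $V_K(\pi)\uparrow\operatorname{tr}\operatorname{Cov}\pi$. It follows that

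$$\liminf_{n\to\infty}D\ge\frac{\mathbb E_G\operatorname{tr}\operatorname{Cov}\pi_1}{b+L}. \tag{13}$$

*Step 3: Removing the revealed gaps.* On the Gaussian link, $\pi_1$ is the law of $x_{J_1}$ given all outputs and all inputs outside $J_1$. Group $J_1$ into runs of length $L$. Relative to the Gaussian product measure, the density of $\pi_1$ is proportional to a product of factors in $[c_*^L,1]$, each involving two adjacent runs or a run and a gap.

The runs thus form a Markov chain. At each step, all rows of its transition kernel dominate $c_*^L$ times a common probability measure. Apply Doeblin's coupling from each end. Changing the values on the two gaps then changes the law of $x(t)$ by at most $Ce^{-c\,\mathrm{dist}(t,J_1^c)}$ in TV.

The law of $x(t)$ given only the outputs is an average over the gap values, so it lies within the same distance. Both laws have bounded densities relative to $\mathcal N(0,I_p)$. By Cauchy–Schwarz, their variances also differ by an exponentially small amount. Summing over $t\in J_1$ gives $\mathbb E_G\operatorname{tr}\operatorname{Cov}\pi_1\ge bD_G-C$, with $C$ independent of $b$. Letting $b\to\infty$ in (13) completes the proof. □

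## References

[1] S. Jere, R. Safavinejad, and L. Liu, "Theoretical foundation and design guideline for reservoir computing-based MIMO-OFDM symbol detection," *IEEE Trans. Commun.*, vol. 71, no. 9, pp. 5169–5181, 2023.

[2] S. S. Mosleh, L. Liu, C. Sahin, Y. R. Zheng, and Y. Yi, "Brain-inspired wireless communications: Where reservoir computing meets MIMO-OFDM," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 10, 2018.

[3] Z. Zhou, L. Liu, and H.-H. Chang, "Learning for detection: MIMO-OFDM symbol detection through downlink pilots," *IEEE Trans. Wireless Commun.*, vol. 19, no. 6, 2020.

[4] Z. Zhou, L. Liu, S. Jere, J. Zhang, and Y. Yi, "RCNet: Incorporating structural information into deep RNN for online MIMO-OFDM symbol detection with limited training," *IEEE Trans. Wireless Commun.*, vol. 20, no. 6, 2021.

[5] J. Xu, Z. Zhou, L. Li, L. Zheng, and L. Liu, "RC-Struct: A structure-based neural network approach for MIMO-OFDM detection," *IEEE Trans. Wireless Commun.*, vol. 21, no. 9, 2022.

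[6] L. Gonon, L. Grigoryeva, and J.-P. Ortega, "Risk bounds for reservoir computing," *J. Mach. Learn. Res.*, vol. 21, no. 240, 2020.

[7] S. Jere, L. Zheng, K. Said, and L. Liu, "Universal approximation of linear time-invariant (LTI) systems through RNNs: Power of randomness in reservoir computing," arXiv:2308.02464.

[8] U. S. Khan, L. Zheng, and L. Liu, "Telling neural network what we know: Weight configuration for RNN and its application to NextG real-time neural receiver," arXiv:2610.31210.

[9] A. Morgan, U. S. Khan, L. Liu, and L. Zheng, "When learning hurts: Fixed-pole RNN for real-time online training," arXiv:2602.21454.

[10] S. Wei, D. L. Goeckel, and P. A. Kelly, "Convergence of the complex envelope of bandlimited OFDM signals," *IEEE Trans. Inf. Theory*, vol. 56, no. 10, 2010.

[11] S. V. Zhidkov, "Detection of nonlinearly distorted OFDM signals via generalized approximate message passing," arXiv:1703.01562.

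[12] C. Studer and G. Durisi, "Quantized massive MU-MIMO-OFDM uplink," arXiv:1509.07928.

[13] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[14] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

[15] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. IEEE FOCS*, 2020.

[16] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," arXiv:2403.20283.

[17] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[18] R. A. Servedio, "Every linear threshold function has a low-weight approximator," *Comput. Complexity*, vol. 16, 2007.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

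[20] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[21] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, no. 4, 2010.

[22] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[23] J. Hájek, "Asymptotic normality of simple linear rank statistics under alternatives," *Ann. Math. Statist.*, vol. 39, no. 2, 1968.

[24] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.
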